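# An Arithmetic Approach to the Horizon of Convex Feasible Trajectories and Recursively Feasible MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how long a trajectory of a linear system with bounded inputs must be in order to end inside its own convex hull. Wafo Wembe and Saoud use such trajectories to certify controlled invariance and recursive feasibility of model predictive control (MPC). For every controllable system, we find how the least horizon grows with the size $R$ of the initial state, up to constants and an additive logarithm. For $k$ nonresonant oscillators, we find the feasibility radius up to a factor $1+o(1)$, and attain it by a linear terminal constraint with at most $2k+1$ fixed weights. For random frequencies, the horizon divided by $R^{k/(k+2)}$ has a limit law, whereas periodic terminal constraints need at least $R^{k/(k+1)-o(1)}$ steps. For one oscillator, the radius is given by the three gaps of the circle rotation, and the mean horizon is asymptotic to $\frac3\pi \mathrm B(\frac13,\frac13)R^{1/3}$.

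## I. Introduction

Controlled invariance turns a finite prediction into a guarantee for all time. A predicted trajectory is usually required to reach a precomputed invariant set, or to close into a periodic orbit. Wafo Wembe and Saoud [1] observed that, for linear systems, it is enough for the last state to lie in the convex hull of the earlier ones. The resulting optimization problem is bilinear, and they choose its horizon by trial.

This raises the question of how long the horizon has to be. The answer decides what the convex hull gains over a periodic orbit, and whether that gain requires a nonconvex problem.

For undamped modes, the answer depends on the arithmetic of the frequencies. A free trajectory of amplitude $R$ that returns with a small phase error $y$ misses its starting point by about $R|y|$. A periodic constraint makes the input pay for this error. A convex combination can balance several phase errors against each other, which leaves only $R|y|^2$ to pay. We show that this mechanism is asymptotically the only one.

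**Related works.** Periodic terminal constraints and eventually periodic inputs are used in [2], [3]. Kamalov and Protasov [4] study the time at which a stable autonomous trajectory enters its symmetrized convex hull. For autonomous planar maps, the role of Farey fractions is known from Dubuc and Malik [5] and Kirkland [6]. Verbeken and Ginis [7] recently obtained sharp asymptotics for the best invariant polygon with $N$ vertices. These planar results concern one eigenvalue and no input, whereas we treat any number of modes sharing a bounded input.

We use Ovseevich's limit shape of the reachable sets of oscillators, as presented in [8]. Our limit law follows the method of Marklof [9] for smallest denominators, which is the arithmetic problem behind periodic constraints. The convex hull leads to a different lattice functional and a different exponent.

The contributions of the paper are:

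- An exact test for the existence of a convex feasible trajectory of given length.
- The growth of the horizon for every controllable system, with no assumption on its frequencies.
- The sharp feasibility radius and a limit law for oscillators.
- A convex MPC scheme that asymptotically attains this radius.

Section II fixes the setting and Section III states the main results. Section IV applies them to MPC, Section V gives closed formulas, and Section VI treats two examples. Auxiliary results and complete proofs follow the conclusion.

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\operatorname{ch}$ for the convex hull, $\operatorname{Int}$ for the interior and $h_S$ for the support function of $S$. For real $t$, we put $e(t)=e^{2\pi it}$, and $\langle t\rangle$ is the distance from $t$ to $\mathbb Z$. For $y\in\mathbb R^k$, we put $y^2=(y_1^2,\dots,y_k^2)$. Positive constants $c,C$ may change from line to line. They may depend on the system and on a fixed direction in the state space, but not on $N$ or $R$.

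### B. Linear discrete-time control systems

We consider
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in X\subseteq\mathbb R^n,\quad u_t\in U. \tag{1}$$
The set $X$ is closed and convex, $U$ is compact and convex, and both contain the origin in their interior.

### C. Convex feasibility

**Definition 1.** Following [1], a state $x_0$ is *convex feasible at horizon $N$* if some trajectory of (1) satisfies $x_N\in\operatorname{Int}\operatorname{ch}\{x_0,\dots,x_{N-1}\}$. It is *weakly feasible* if this holds without $\operatorname{Int}$. We denote by $N^*(x_0)$ the least horizon at which $x_0$ is convex feasible.

We omit the convention $N>n+1$ of [1]. Weak feasibility means that
$$x_N=\mathbb E\,x_{N-J} \tag{2}$$
for a random variable $J\in\{1,\dots,N\}$, which we call a *delay*.

As in [1], the inputs $u_t=\mathbb E u_{t-J}$ continue the trajectory with $x_t=\mathbb E x_{t-J}$ for all $t\ge N$. The continued trajectory never leaves the hull. If $x_N$ is interior, the delay can be given full support, and then $x_{N+1}$ is interior too. Hence convex feasibility holds at every horizon $N\ge N^*(x_0)$.

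### D. Oscillators

An *oscillator system* has state space $\mathbb C^k=\mathbb R^{2k}$ and
$$A=\operatorname{diag}(e(\theta_1),\dots,e(\theta_k)),\qquad \theta\in\Theta=\{0<\theta_1<\dots<\theta_k<\tfrac12\}. \tag{3}$$
We assume that no complex component of $u\mapsto Bu$ vanishes identically, so the system is controllable. It is *nonresonant* if $1,\theta_1,\dots,\theta_k$ are linearly independent over $\mathbb Q$.

As in [8], let $W$ be the convex body with support function
$$h_W(p)=\int_{[0,1]^k}h_U\big(B^\top(e(\phi_1)p_1,\dots,e(\phi_k)p_k)\big)\,d\phi. \tag{4}$$
This function is positive for $p\ne0$ and depends only on the moduli $|p_l|$. Therefore $W$ is the unit ball of a norm $\tau$ that depends only on the moduli of the coordinates and is nondecreasing in each of them.

We fix a direction $z\in\mathbb C^k$ with all $z_l\ne0$. For $v\in\mathbb R^k$ and $R>0$, we put
$$\|v\|_z=2\pi^2\,\tau(v_1z_1,\dots,v_kz_k),\qquad P(R)=\{w\in\mathbb C^k:|w_l|\le R|z_l|\text{ for all }l\}.$$

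## III. The Horizon of Convex Feasible Trajectories

We begin with a free initial state, as in the optimization problem of [1]. Let $\bar A$ be the map induced by $A$ on the quotient of $\mathbb R^n$ by the reachable subspace, and let $\chi$ be its characteristic polynomial. For a controllable system, $\chi=1$.

**Proposition 1.** *Some state is convex feasible at horizon $N$ if and only if $N\ge n+1$, the map $\bar A$ is cyclic, and $\chi$ divides a polynomial*
$$q(\zeta)=\sum_{i<N}q_i\zeta^i,\qquad 0<q_0<\dots<q_{N-1}=1.$$
*This happens for some $N$ if and only if $\bar A$ is cyclic and its eigenvalues lie in $\{|\zeta|<1\}\setminus[0,1)$.*

Polynomial multiples of this kind are classical [10]. The condition on $q$ is a system of linear inequalities in the coefficients of $q/\chi$, and it involves neither $X$ nor $U$. For controllable systems, the question therefore becomes interesting when the initial state is prescribed.

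**Assumption 1.** From now on, unless stated otherwise, $(A,B)$ is controllable and $X=\mathbb R^n$.

Put $\mathcal N(R)=\sup_{|x_0|\le R}N^*(x_0)$. Let $e(\pm\theta_1),\dots,e(\pm\theta_k)$ be the eigenvalues of $A$ on the unit circle, and define
$$H_\theta(R)=\max\Big(\{2\}\cup\Big\{\frac1{\langle m\cdot\theta\rangle}: m\in\mathbb Z^k,\ 0<|m|^2\le R\,\langle m\cdot\theta\rangle\Big\}\Big). \tag{5}$$

**Theorem 2.** *The following hold for all large $R$.*

1. *If $A$ has an eigenvalue of modulus greater than one, then $\mathcal N(R)=\infty$.*
2. *If $A$ has spectral radius one and a nontrivial Jordan block on the unit circle, then $cR\le\mathcal N(R)\le CR$.*
3. *In all other cases,*
$$\tfrac14H_\theta(cR)\le\mathcal N(R)\le C\,H_\theta(CR)+C\log R.$$
*The logarithm can be omitted if all eigenvalues have modulus one.*

**Proof sketch:** Each $m$ in (5) gives a slow beat of the frequencies that the input is too weak to cancel. The trajectory must last at least a quarter of its period. Conversely, randomized rounding in a lattice shows that these beats are the only obstruction to balancing the phase errors.

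**Corollary 1.** *In case 3, $\mathcal N(R)=o(R)$. If $A$ has algebraic entries, then $\mathcal N(R)=O(R^{1-\varepsilon})$ for some $\varepsilon>0$. For $k\ge1$ and almost every $\theta$,*
$$\mathcal N(R)=R^{k/(k+2)+o(1)},$$
*while some states of norm $R$ need $N\ge R^{k/(k+1)-o(1)}$ to achieve $x_N\in\{x_0,\dots,x_{N-1}\}$.*

For oscillators we can find the constants. Given a lattice $L$ of points $(s,y)\in\mathbb R\times\mathbb R^k$, define
$$D_N(L)=\inf\Big\{\Big\|\int y^2\,d\nu\Big\|_z:\ \int s\,d\nu=1,\ \int y\,d\nu=0\Big\}. \tag{6}$$
The infimum runs over finitely supported measures $\nu\ge0$ on the *slab* $L\cap\{0<s\le N\}$. This is a convex program. We apply it to the lattice of times and phase errors:
$$L_\theta=\{(j,y):j\in\mathbb Z,\ y\in j\theta+\mathbb Z^k\},\qquad \delta_N=D_N(L_\theta).$$

**Theorem 3.** *For a nonresonant oscillator system, $\delta_N>0$ and $N\delta_N\to0$. For every $\varepsilon\in(0,1)$ and all large $N$, the state $Rz$ is*

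- *convex feasible at horizon $N$ if $R\le(1-\varepsilon)/\delta_N$;*
- *not even weakly feasible at horizon $N$ if $R\ge(1+\varepsilon)/\delta_N$.*

**Proof sketch:** The inputs can change $x_N-\mathbb Ex_{N-J}$ by approximately the set $(\mathbb EJ)W$. With balanced phase errors, the free motion contributes about $2\pi^2R|z_l|\,\mathbb Ey_l^2$ in mode $l$. Unbalanced errors can be balanced at negligible cost.

**Theorem 4.** *Fix $B$, $U$ and $z$, and let $\theta$ be random with a density on $\Theta$. Let $L$ be a Haar-random lattice of covolume one in $\mathbb R^{k+1}$. Then, as $R\to\infty$,*
$$\frac{N^*(Rz)}{R^{k/(k+2)}}\ \longrightarrow\ D_1(L)^{k/(k+2)}\quad\text{in distribution.}$$
*The limit is almost surely positive and finite. If the density is bounded and has compact support in $\Theta$, all moments of positive order less than $(k+2)/2$ converge.*

**Remark 1.** The lower bounds hold for every $X$. An oscillator trajectory stays within $CN$ of the free motion. Hence, when $N=o(R)$, a state constraint $RX_0$ with $P(1)\subset\operatorname{Int}X_0$ is inactive. After division by $R$, this is the regime of a fixed safe set $X_0$ and a weak actuator $U/R$.

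## IV. Application to MPC

The scheme of [1] optimizes the inputs and the convex weights together. We instead fix the law of $J$ in advance and solve, at the current state $x_0$,
$$\min_u\ \sum_{t<N}\ell(x_t,u_t)+\ell_N(x_N)\quad\text{subject to (1) and (2)}. \tag{7}$$
The terminal constraint is now a linear equation, so (7) is convex for convex costs.

**Proposition 5.** *Scheme (7) is recursively feasible for every delay. Consider a nonresonant oscillator system, $\varepsilon\in(0,1)$, a large $N$, and $X\supseteq P(1/\delta_N)$. Program (6) provides a delay with at most $2k+1$ values for which (7) is feasible on all of $P((1-\varepsilon)/\delta_N)$. The scheme of [1] is infeasible at some point of $P((1+\varepsilon)/\delta_N)$.*

Thus online optimization of the weights gives no asymptotic gain in the size of the largest feasible set $P(R)$.

## V. Computing the Horizon

Consider the single oscillator $x^+=e(\theta)x+u$, with $x\in\mathbb C$, $u\in[-1,1]$, $z=1$ and $\theta$ irrational. Let $p_1/q_1<\theta<p_2/q_2$ be consecutive fractions in the Farey sequence of order $N$, and put
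$$g_1=q_1\theta-p_1,\qquad g_2=p_2-q_2\theta.$$
The numbers $g_1$, $g_2$ and $g_1+g_2$ are the lengths in the three-gap theorem for $0,\theta,\dots,N\theta$ modulo one.

**Theorem 6.** *For this system,*
$$\delta_N=\pi^3g_1g_2(g_1+g_2),$$
*and an optimal measure in (6) gives the terminal constraint*
$$x_N=\frac{g_2\,x_{N-q_1}+g_1\,x_{N-q_2}}{g_1+g_2}.$$
*If $\theta$ has a bounded density with compact support in $(0,\frac12)$, then*
$$\mathbb E\,N^*(R)\sim\frac3\pi\,\mathrm B\big(\tfrac13,\tfrac13\big)R^{1/3}\approx5.061\,R^{1/3},$$
*where $\mathrm B$ is Euler's beta function.*

## VI. Examples

### A. An uncontrollable system

Example 1 of [1] has $n=2$ and the uncontrollable eigenvalue $-\frac12$. We have $(\zeta+\frac12)(\zeta+\frac14)=\zeta^2+\frac34\zeta+\frac18$. By Proposition 1, horizon $3$ suffices whenever the origin is interior to the safe set. If that eigenvalue is replaced by $+\frac12$, no horizon suffices.

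### B. The golden rotation

Take the oscillator of Section V with $\theta=\varphi^{-2}$, where $\varphi$ is the golden ratio. Between the Fibonacci numbers $F_{j+1}\le N<F_{j+2}$, the product of the three gaps is $\varphi^{-3j}$.

The table evaluates the leading terms of three feasibility radii. The periodic one comes from (12) below with a deterministic delay.

| Terminal constraint | Leading term | $N=13$ | $N=34$ | $N=89$ |
|---|---|---|---|---|
| $x_N=0$ | $2N/\pi$ | 8.3 | 22 | 57 |
| Periodic | $\max_{i\le N} i/(\pi^2\langle i\theta\rangle)$ | 38 | 262 | 1,795 |
| Convex hull | $1/\delta_N$ | 186 | 3,344 | 60,004 |

For $N=34$, the linear constraint of Theorem 6 is $x_{34}=\varphi^{-1}x_0+\varphi^{-2}x_{13}$.

## VII. Conclusion

We determined the horizon required by convex feasible trajectories. When a Jordan block lies on the unit circle, it has the same order as the time needed to reach the origin. For typical oscillators, it is smaller by a power of $R$ than the horizon of periodic constraints, and a convex scheme obtains the full gain. Active state constraints and closed-loop stability are not covered by this analysis.

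## VIII. Auxiliary Results

### A. Trajectories

**Lemma 1.** *There is $r>0$ with the following property. Let $N\ge2n$ and $0\le\kappa<1$. If a trajectory with inputs in $\kappa U$ satisfies $|x_N-\mathbb Ex_{N-J}|<(1-\kappa)r$ for some delay, then $x_0$ is convex feasible at horizon $N$.*

**Lemma 2.** *If $A$ has spectral radius at most one, then $\mathcal N(R)\le C_1R$ for some $C_1$ and all $R\ge1$.*

**Lemma 3.** *Let $f_1,\dots,f_k$ be complex linear forms with $f_l(Ax)=e(\theta_l)f_l(x)$, and fix a state $z$ with all $f_l(z)\neq0$. Suppose that a trajectory from $Rz$ satisfies (2) with $N\le cR$, where $c$ is small enough. Let $y\in[-\frac12,\frac12)^k$ be the residue of $J\theta$, and put $d=\mathbb EJ/R$. Then*
$$|1-\mathbb Ee(y_l)|\le Cd,\qquad \mathbb E|y|^2\le Cd,\qquad|\mathbb Ey|\le Cd.$$

**Lemma 4.** *Let $A$ be orthogonal and $\beta=\max_{u\in U}|Bu|$. For a delay $J$, put $\sigma=\|I-\mathbb EA^{-J}\|$ and $\eta=N\sigma/\mathbb EJ$. Then $\mathbb E\|I-A^{-J}\|^2\le2n\sigma$, and*
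$$A^{-N}(x_N-\mathbb Ex_{N-J})=(I-\mathbb EA^{-J})x_0+\Lambda u \tag{8}$$
*for a linear map $\Lambda$ of the input sequence. For every unit vector $p$,*
$$\Big|h_{\Lambda(U^N)}(p)-\mathbb E\sum_{t=N-J+1}^{N}h_U(B^\top A^tp)\Big|\le\beta\big(\sqrt{2n\eta}+\eta\big)\,\mathbb EJ. \tag{9}$$

### B. Lattices

The next lemma passes from the beats in (5) to balanced phase errors. Its proof combines classical basis reduction [11] with randomized rounding [12].

**Lemma 5.** *There is $K=K(k)$ with the following property. For all $\theta\in\mathbb R^k$, $R>0$ and $N\ge KH_\theta(R)$, some finitely supported random point $(J,y)$ of $L_\theta$ satisfies*
$$N/4\le J\le3N/4,\qquad\mathbb Ey=0,\qquad\mathbb E|y|^2\le KN/R.$$

**Lemma 6.** *Consider the points of the slab of $L$ with $|y|\le\alpha$. Suppose that the convex hull of their $y$-parts contains the ball of radius $\alpha'$ about $0$. Then every finitely supported measure $\nu\ge0$ on the slab satisfies*
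$$D_N(L)\int s\,d\nu\le\Big\|\int y^2d\nu\Big\|_z+C\,\frac{\alpha^2}{\alpha'}\Big|\int y\,d\nu\Big|. \tag{10}$$

We also use the following consequence of $|e^{it}-1-it|\le t^2/2$:
$$\mathbb Ey=0\quad\Longrightarrow\quad|1-\mathbb Ee(\pm y_l)|\le2\pi^2\,\mathbb Ey_l^2. \tag{11}$$

## IX. Proofs

**Proof of Lemma 1.** Change the last $n$ inputs by $\Delta u_t$, and put $\Delta u_t=0$ for $t<N-n$. The residual $G=x_N-\mathbb Ex_{N-J}$ changes by
$$\sum_{t=N-n}^{N-1}A^{N-1-t}Bw_t,\qquad w_t=\Delta u_t-\mathbb E\,\Delta u_{t-J}.$$
By controllability, some $w$ with $|w_t|\le C|G|$ cancels $G$. Solving recursively gives $|\Delta u_t|\le nC|G|$, for every delay. For small $r$ we thus obtain (2) with inputs in $\operatorname{Int}U$.

The determinant $\det(x_1-x_0,\dots,x_n-x_0)$ is a polynomial in $u_0,\dots,u_{n-1}$. Its part of degree $n$ is the same determinant for $x_0=0$, which is nonzero by an argument of Hautus [13]. Indeed, if no input takes $x_{t+1}$ outside the span of $x_1,\dots,x_t$, then this span is $A$-invariant and contains the range of $B$, so it is $\mathbb R^n$.

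Perturb the first $n$ inputs so that the determinant is nonzero, and perturb the delay so that it has full support. Cancel the small new residual with the last $n$ inputs, which do not affect $x_0,\dots,x_n$. Now $x_N$ is a convex combination, with positive weights, of points that affinely span $\mathbb R^n$. It is therefore interior to their hull. ∎

**Proof of Lemma 2.** Let $M\ge n$ and $N=2Mn$. Taking the product over the eigenvalues of $A$ with multiplicity, write
$$\prod_\lambda\Big(\zeta^{2M}-\frac1M\sum_{j=M+1}^{2M}\lambda^j\zeta^{2M-j}\Big)=\zeta^N-\sum_{t<N-M}c_t\zeta^t.$$
This polynomial is real. Each factor vanishes at its $\lambda$, so the product annihilates $A$. Expanding it gives $|c_t|\le2^n/M$.

For $|x_0|\le R$, write $x_0=\sum_{i<n}A^iBw_i$ with $|w_i|\le CR$. Then $A^Nx_0=\sum_{t,i}c_tA^{t+i}Bw_i$. Hence the inputs $u_{N-1-s}=-\sum_{t+i=s}c_tw_i$ give $x_N=0$. They lie in $U/2$ when $M$ is a large enough multiple of $R$. One more step with zero input gives $x_{N+1}=x_N$, and Lemma 1 applies. ∎

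**Proof of Lemma 3.** For $0\le j\le N$ we have $|f_l(x_{N-j})-e(-j\theta_l)f_l(x_N)|\le Cj$. Taking $j=N$ shows that $|f_l(x_N)|\ge R|f_l(z)|/2$ when $c$ is small. Taking $j=J$ and using (2) gives
$$|f_l(x_N)|\,|1-\mathbb Ee(-y_l)|\le C\,\mathbb EJ,$$
which proves the first bound.

The second follows from the real part, since $1-\cos2\pi y_l\ge8y_l^2$. The third follows from the imaginary part, since $|2\pi y_l-\sin2\pi y_l|\le2\pi^2y_l^2$. ∎

**Proof of Lemma 4.** Bounding the operator norm by the Frobenius norm gives
$$\mathbb E\|I-A^{-J}\|^2\le2\operatorname{tr}(I-\mathbb EA^{-J})\le2n\sigma.$$
Put $v_t=A^{-t}x_t-x_0=\sum_{i=1}^tA^{-i}Bu_{i-1}$. Then (8) holds with $\Lambda u=v_N-\mathbb E[A^{-J}v_{N-J}]$, that is,
$$\Lambda u=\mathbb E[v_N-v_{N-J}]+\mathbb E[(A^{-J}-I)(v_N-v_{N-J})]+(I-\mathbb EA^{-J})v_N.$$
The first term equals $\sum_t\mathbb P(J>N-t)A^{-t}Bu_{t-1}$. The support function of its range is the expectation in (9).

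By Cauchy–Schwarz and $\mathbb EJ^2\le N\mathbb EJ$, the second term has norm at most $\beta\sqrt{2n\sigma N\mathbb EJ}=\beta\sqrt{2n\eta}\,\mathbb EJ$. The third has norm at most $\beta\sigma N=\beta\eta\,\mathbb EJ$. ∎

**Proof of Lemma 5.** By Hermite's reduction theorem [11], every Euclidean lattice of rank $k+1$ has a basis whose lengths have product at most $\gamma=\gamma(k)$ times the covolume. Such a basis $(w_i)$ and its dual basis satisfy $\|w_i\|\,\|w_i^*\|_*\le\gamma$. Put $K=4(k+1)\gamma^2$, and choose such a basis of $L_\theta$ for the norm
$$\|(s,y)\|^2=s^2/N+R|y|^2/K.$$

*Step 1: The dual lattice.* Its points are the pairs $(a,m)$ with $m\in\mathbb Z^k$ and $a+m\cdot\theta\in\mathbb Z$. We claim that
$$\|(a,m)\|_*^2=Na^2+K|m|^2/R\ge K|a|.$$
This is clear if $|m|^2\ge R|a|$. Otherwise, either $|a|\ge\frac12$, or $m$ occurs in (5) with $\langle m\cdot\theta\rangle=|a|$. In both cases $1/|a|\le H_\theta(R)$, so $Na^2\ge K|a|$.

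Writing $w_i^*=(a_i,m_i)$, we deduce that $|a_i|\,\|w_i\|^2\le\gamma^2/K$.

*Step 2: Rounding.* For real $t$ we have $(t,0)=\sum_ita_iw_i$. Round each coefficient independently to an adjacent integer, preserving its mean. The variance of the $i$-th coefficient is at most $|ta_i|$. We obtain a random lattice point $\xi_t$ with
$$\mathbb E\xi_t=(t,0),\qquad\mathbb E\|\xi_t-(t,0)\|^2\le|t|/4.$$

*Step 3: A minimizer.* Fix $v\in\mathbb R^k$. The function $F(s,y)=\|(s-N/2,y)\|^2+v\cdot y$ attains its minimum on $L_\theta$, say at $(s,y)$. With $t=N/2-s$,
$$F(s,y)\le\mathbb EF\big((s,y)+\xi_t\big)\le F(s,y)-t^2/N+|t|/4.$$
Hence $(s,y)$ lies in $S=L_\theta\cap\{N/4\le s\le3N/4\}$. Moreover,
$$R|y|^2/K+v\cdot y\le F(s,y)\le\mathbb EF(\xi_{N/2})\le N/8.$$

*Step 4: Separation.* It suffices to show that $(0,N)$ lies in the convex hull of
$$\{(y,w):(s,y)\in S,\ w\ge R|y|^2/K\}.$$
Otherwise, some $(v,b)\neq0$ satisfies $v\cdot y+bw\ge bN$ on this set. Clearly $b\ge0$. Since the $y$-parts of $S$ contain a coset of $\mathbb Z^k$, we have $b\ne0$. Dividing by $b$ contradicts Step 3. ∎

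**Proof of Lemma 6.** Add to $\nu$ a measure of mass $|\int y\,d\nu|/\alpha'$, supported on the given points, that cancels $\int y\,d\nu$. This does not decrease $\int s\,d\nu$. It increases $\|\int y^2d\nu\|_z$ by at most $C\alpha^2$ times the added mass. Now normalize and apply (6). ∎

**Proof of Proposition 1.** Write $(\zeta-1)q(\zeta)=\zeta^N-\sum_{i<N}\lambda_i\zeta^i$. The conditions on $q$ say exactly that the $\lambda_i$ are positive and sum to one.

*Necessary condition.* The hull has interior, so $N\ge n+1$. The interior point $x_N$ equals $\sum\lambda_ix_i$ with positive weights. In the quotient, $\bar x_t=\bar A^t\bar x_0$, and the differences $\bar x_t-\bar x_0$ span. Hence $\bar x_0$ is a cyclic vector and $\bar A-I$ is invertible. From $(\bar A-I)q(\bar A)\bar x_0=0$ we get $\chi\mid q$.

*Sufficient condition.* Write $q=\chi g$. The inequalities are strict, so we may perturb the monic polynomial $g$ to make it square-free and coprime to $\chi$. Add $N-1-n$ states, each driven by its own new input. The reachable subspace then has dimension $\deg g$.

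Pole placement gives a closed-loop matrix $M$ with characteristic polynomial $q$. It is cyclic, being block triangular with cyclic diagonal blocks of disjoint spectra. Start from a cyclic vector $x_0$. As $q(1)>0$, the differences $(M-I)M^tx_0$, $t\le N-2$, span. Hence $x_N=\sum\lambda_ix_i$ is interior to the hull. Delete the added states, and scale the trajectory down to meet the constraints.

*Existence for some $N$.* If $|\zeta|\ge1$ and $\sum\lambda_i\zeta^{i-N}=1$, then $\zeta=1$. Also $q>0$ on $[0,\infty)$. So the spectral condition is necessary.

Conversely, a polynomial that is positive on $[0,\infty)$ has a multiple with positive coefficients [14, Theorem 56]. Applied to $\chi$, this shows that $0$ is interior to the hull of a finite initial piece of the orbit of a cyclic vector $\bar x_0$. Since $\bar A^N\bar x_0\to0$, this point is interior to the hull of its predecessors for all large $N$. The argument for the necessary condition then produces $q$. ∎

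**Proof of Theorem 2.**

*Case 1.* Let $f\neq0$ be a linear form with $f(Ax)=\lambda f(x)$ and $|\lambda|>1$. If $|f(x_0)|$ is large, then $|f(x_t)|$ increases strictly for all inputs. This excludes (2).

*Case 2.* The upper bound is Lemma 2. For the lower bound, take linear forms $f\ne0$ and $g$ with $f(Ax)=\lambda f(x)$ and $g(Ax)=\lambda(g(x)+f(x))$, where $|\lambda|=1$. Fix a unit vector $z$ with $f(z)\ne0$. Along every trajectory from $Rz$,
$$|\lambda^{-t}g(x_t)-tRf(z)|\le C(R+t^2).$$
If (2) holds, the continued trajectory stays in the hull. Hence $|g(x_{MN})|\le\max_{t<N}|g(x_t)|$ for every integer $M\geq 1$, and so
$$(M-1)NR|f(z)|\le2CR+C(M^2+1)N^2.$$
Choosing $M$ with $(M-1)|f(z)|\ge2C+1$ gives $N\ge cR$.

*Case 3, lower bound.* Fix a unit vector $z$ as in Lemma 3. Let $0<|m|^2\le cRa$, where $a=\langle m\cdot\theta\rangle$. Suppose that $Rz$ is weakly feasible at a horizon $N\le1/(4a)$. Then $N\le cR$, so Lemma 3 applies. Since $m\cdot y\equiv\pm Ja$ modulo one, with a fixed sign,
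$$4a\,\mathbb EJ\le|\mathbb E\sin(2\pi m\cdot y)|\le2\pi|m|\,|\mathbb Ey|+2\pi^2|m|^2\,\mathbb E|y|^2\le C|m|^2\,\mathbb EJ/R.$$
The last expression is at most $Cca\,\mathbb EJ$, which is a contradiction for small $c$.

*Case 3, upper bound.* Choose coordinates in which $A=\operatorname{diag}(A_o,A_s)$, with $A_o$ orthogonal and $A_s$ of spectral radius less than one. Let $r$ be given by Lemma 1.

Choose $0<\kappa\le\frac12$ so small that inputs in $\kappa U$ contribute at most $r/8$ to the stable part of any state. Choose $C_2$ so that the free stable response from $|x_0|\le R$ is at most $r/16$ after time $\frac14C_2\log R$. Take $C_2=0$ if there is no stable part. For a large constant $M$, put
$$N=\lceil KH_\theta(MR)+C_2\log R+4n\rceil.$$
By Lemma 2, we may assume $N\le C_1R$.

Take $(J,y)$ from Lemma 5 with $MR$ in place of $R$. If $k=0$, take $K=J=1$. Since $N-J\ge N/4$, the stable part of the residual is less than $r/2$ for all inputs in $\kappa U$. It remains to cancel the orthogonal part.

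Apply Lemma 4 to that subsystem. By (11),
$$\sigma\le\frac{2\pi^2KN}{MR},\qquad\eta\le4\sigma\le\frac{8\pi^2KC_1}{M}.$$
The terms of the sum in (9) are nonnegative. By controllability, any $n$ consecutive terms add up to at least some $c_0>0$. Since $J\ge n$, the sum is at least $c_0J/(2n)$.

For large $M$, the set $\Lambda(U^N)$ therefore contains the ball of radius $c_0\mathbb EJ/(4n)\ge c_0N/(16n)$. The free term in (8) has norm at most $\sigma R\le2\pi^2KN/M$. For large $M$, inputs in $\kappa U$ cancel it, and Lemma 1 completes the proof.

When $A$ is orthogonal, this upper bound holds for all $R\ge1$. Its constants depend only on $n$, $U$, and bounds for $B$ and for a right inverse of the controllability matrix. They are therefore uniform on compact subsets of $\Theta$. ∎

**Proof of Corollary 1.** Each value $1/\langle m\cdot\theta\rangle$ in (5) is at most $R/|m|^2$, and any finite set of vectors $m$ contributes a bounded amount. Hence $H_\theta(R)=o(R)$.

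Suppose that every nonzero $a=\langle m\cdot\theta\rangle$ is at least $c|m|^{-w}$. Together with $|m|^2\le Ra$, this gives $H_\theta(R)\le CR^{w/(w+2)}$. Baker's theorem [15, Theorem 3.1] provides such an exponent $w$ when the $e(\theta_l)$ are algebraic.

By Borel–Cantelli, almost every $\theta$ is nonresonant and admits every $w>k$. For each integer $Q\geq1$, Dirichlet's theorem gives $m\ne0$ with $\max_l|m_l|\le Q$ and $\langle m\cdot\theta\rangle\le Q^{-k}$. This $m$ occurs in (5) when $Q^{w+2}\le cR$. Hence $H_\theta(R)\ge cR^{k/(w+2)}$, and we let $w\to k$.

Finally, suppose that $x_N=x_{N-j}$ on a trajectory from $Rz$ with $N\le cR$. Lemma 3 gives $\max_l\langle j\theta_l\rangle\le Cj/R$. For almost every $\theta$ and every $\varepsilon>0$, the left side is at least $cj^{-1/k-\varepsilon}$, again by Borel–Cantelli. Thus $N\ge j\ge R^{k/(k+1)-o(1)}$. ∎

**Proof of Theorem 3.**

*Step 1: Small phase errors.* On the slab, $|y|$ is bounded away from zero, so $\delta_N>0$. The points $j\theta$ with $N/2\le j\le N$ become dense in the torus as $N\to\infty$. For every $\alpha>0$ and large $N$, the hypothesis of Lemma 6 therefore holds with $\alpha'=\alpha/2$, using only these $j$. A balanced measure on these points gives $N\delta_N\le C\alpha^2$. Hence $N\delta_N\to0$.

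*Step 2: Averaging.* We claim that, uniformly in $N$ and in the delay,
$$(1-o(1))(\mathbb EJ)\,W\subseteq\Lambda(U^N)\subseteq(1+o(1))(\mathbb EJ)\,W\quad\text{as }\eta\to0. \tag{12}$$
The rotation is uniquely ergodic. So for each $\omega>0$, the sum in (9) differs from $Jh_W(p)$ by at most $\omega J+C_\omega$, uniformly in $N$ and in unit vectors $p$. Also $\mathbb E\|I-A^{-J}\|^2\le2n\eta$, and no positive power of $A$ equals $I$. Hence $\mathbb EJ\to\infty$ as $\eta\to0$. Now (12) follows from (9).

*Step 3: Feasibility.* Take a measure in (6) of value at most $(1+\varepsilon/2)\delta_N$. Normalize it to the law of a random point $(J,y)$. By (11), $\eta\le CN\delta_N\to0$. For $x_0\in P((1-\varepsilon)/\delta_N)$, inequality (11) and the monotonicity of $\tau$ give
$$\tau\big((I-\mathbb EA^{-J})x_0\big)\le\frac{1-\varepsilon}{\delta_N}\|\mathbb Ey^2\|_z\le(1-\varepsilon/2)\,\mathbb EJ.$$
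By (8) and (12), inputs in $(1-\varepsilon/4)U$ achieve (2) for large $N$. Lemma 1 gives convex feasibility.

*Step 4: Infeasibility.* Consider a sequence $N\to\infty$ of horizons at which $Rz$ is weakly feasible, with $R=R(N)\ge1/\delta_N$. We show that $\limsup R\delta_N\le1$.

By Step 1, $N/R\to0$. With $y$ and $d$ as in Lemma 3, we get $\sigma\le Cd$ and $\eta\le CN/R\to0$. Then (8) and (12) give
$$\tau\big((I-\mathbb EA^{-J})z\big)\le(1+o(1))\,d.$$
Fix a small $\omega>0$, and let $\nu$ be the law of $(J,y)$ restricted to $|y|\le\omega$. By Lemma 3 and Markov's inequality,
$$\int s\,d\nu\ge\mathbb EJ-CNd/\omega^2=(1-o(1))\,\mathbb EJ,\qquad\Big|\int y\,d\nu\Big|\le Cd/\omega.$$
Taylor's formula for the cosine gives
$$2\pi^2\int y_l^2\,d\nu\le(1+C\omega^2)\,|1-\mathbb Ee(y_l)|.$$
Hence $\|\int y^2d\nu\|_z\le(1+C\omega^2+o(1))\,d$.

Apply Lemma 6 with $\alpha=\omega^2$ and $\alpha'=\alpha/2$. It yields
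$$(1-o(1))\,\delta_N\,\mathbb EJ\le(1+C\omega+o(1))\,\mathbb EJ/R.$$
Letting $N\to\infty$ and then $\omega\to0$ proves the claim. ∎

**Proof of Theorem 4.**

*Step 1: Typical lattices.* For almost every $L$, no nonzero point has $s\in\{0,1\}$ or $y=0$. Fix such an $L$. Then $|y|$ is bounded away from zero on the slab, so $D_1(L)>0$.

The coordinate $s$ is injective on a group of rank at least two, so $s(L)$ is dense in $\mathbb R$. Every point $(0,y_0)$ is within bounded distance of $L$. Adding one of finitely many fixed lattice vectors moves the nearby lattice point into $0<s<1$. Thus the $y$-parts of the slab come within bounded distance of every $y_0$.

Finitely many of them therefore contain $0$ in the interior of their hull. For all $g\in\mathrm{SL}_{k+1}(\mathbb R)$ near $I$, it follows that $D_1(gL)\le C$, and that Lemma 6 applies to $gL$ with fixed $\alpha,\alpha'$. Constants in Steps 1 and 2 may depend on $L$.

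*Step 2: Continuity of $D_1$ at $L$.* Push an admissible measure for $L$ forward by $g$, and apply (10) to $gL$. This gives $\limsup_{g\to I}D_1(gL)\le D_1(L)$.

Conversely, take an admissible measure for $gL$ of value $D_1(gL)+o(1)$, and restrict it to $|y|\le M$. The restriction has $\int s\ge1-C/M^2$ and $|\int y|\le C/M$. For $g$ near $I$, it is supported on the image of a fixed finite subset of $L\cap\{0<s<1\}$. Its mass is therefore bounded, and pulling it back by $g$ changes its first and second moments by $o(1)$. By (10) for $L$,
$$(1-C/M^2)\,D_1(L)\le\liminf_{g\to I}D_1(gL)+C/M.$$
Letting $M\to\infty$ proves continuity.

*Step 3: Equidistribution.* Let $L_{\theta,N}$ be the image of $L_\theta$ under $(s,y)\mapsto(s/N,N^{1/k}y)$. When $\theta$ has a density, $L_{\theta,N}$ converges in distribution to a Haar-random lattice. This is the equidistribution theorem for expanding horospheres [16, Theorem 1]. By scaling and Step 2,
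$$N^{1+2/k}\delta_N=D_1(L_{\theta,N})\longrightarrow D_1(L)\quad\text{in distribution.}$$
Theorem 3 applies to almost every $\theta$, and convex feasibility is monotone in $N$. For $t>0$ and $N=\lfloor tR^{k/(k+2)}\rfloor$, we obtain
$$\mathbb P(R\delta_N\le1-\varepsilon)-o(1)\le\mathbb P(N^*(Rz)\le N)\le\mathbb P(R\delta_N<1+\varepsilon)+o(1).$$
Here $R\delta_N\to t^{-(k+2)/k}D_1(L)$ in distribution. Letting $\varepsilon\to0$ gives convergence at every continuity point $t$ of the limit law.

*Step 4: Moments.* On the support of the density, $N^*(Rz)\le CH_\theta(CR)$ uniformly. If $H_\theta(R)>h\ge2$, then some $m$ with $0<|m|^2\le R/h$ has $\langle m\cdot\theta\rangle<1/h$. There are at most $C(R/h)^{k/2}$ candidates, and each has probability at most $C/h$. Hence, for $t\ge2$ and $R\geq1$,
$$\mathbb P\big(H_\theta(R)>tR^{k/(k+2)}\big)\le Ct^{-(k+2)/2}.$$
This gives uniform integrability of the stated moments. ∎

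**Proof of Proposition 5.** Recursive feasibility is the shift argument of [1]. Appending $u_N=\mathbb Eu_{N-J}$ gives $x_{N+1}=\mathbb Ex_{N+1-J}$ with the same delay, and convexity preserves the constraints.

Step 3 of the proof of Theorem 3 uses one delay for all of $P((1-\varepsilon)/\delta_N)$. Carathéodory's theorem for cones, applied to the vectors $(s,y,y^2)\in\mathbb R^{2k+1}$, lets us choose its measure with at most $2k+1$ atoms. The trajectories move away from this set by at most $\beta N=o(1/\delta_N)$, so they stay in $X$. The last assertion is Theorem 3. ∎

**Proof of Theorem 6.** Here $h_W(p)=2|p|/\pi$, so $\|v\|_z=\pi^3|v|$. Put $G=g_1g_2(g_1+g_2)$.

*Step 1: The optimum.* Consecutive Farey fractions satisfy $q_1p_2-q_2p_1=1$ and $q_1+q_2>N$. Thus $w_1=(q_1,g_1)$ and $w_2=(q_2,-g_2)$ form a basis of $L_\theta$, and $g_2w_1+g_1w_2=(1,0)$. The measure with masses $g_2$ at $w_1$ and $g_1$ at $w_2$ is admissible in (6), and it has $\int y^2=G$.

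Let $f$ be the linear form with $f(w_i)=g_i^2$, so that $f(1,0)=G$. A point $aw_1+bw_2$ of the slab has $ab\le0$. At this point,
$$y^2-f=(a^2-a)g_1^2+(b^2-b)g_2^2-2ab\,g_1g_2\ge0.$$
Every admissible measure therefore has $\int y^2\ge f(1,0)=G$.

*Step 2: The mean.* By Theorem 4 and its proof, the required constant is the mean of the limit law of $\pi NG^{1/3}$. This law does not depend on the density, and $G$ is invariant under $\theta\mapsto1-\theta$. We may thus take $\theta$ uniform on $(0,1)$.

The Farey intervals correspond to coprime pairs with $q_1,q_2\le N<q_1+q_2$. Each has length $1/(q_1q_2)$, and on it $\xi=q_2g_1$ is uniform in $(0,1)$. Coprime pairs have density $6/\pi^2$. Hence $(q_1/N,q_2/N,\xi)$ has the limiting probability density
$$\frac6{\pi^2s_1s_2}\quad\text{on }\{s_1,s_2\le1<s_1+s_2\}\times(0,1).$$
Substitute $Ng_1=\xi/s_2=Yr$ and $Ng_2=(1-\xi)/s_1=Y(1-r)$. Then $NG^{1/3}=Y(r(1-r))^{1/3}$, and the measure becomes
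$$\frac6{\pi^2}\,\frac{dY\,dr\,d\xi}{Yr(1-r)}.$$
The variable $Y$ runs from the maximum of $\xi/r$ and $(1-\xi)/(1-r)$ to their sum. The length of this interval is their minimum, whose integral over $\xi$ is $\frac12$. The mean is therefore
$$\pi\cdot\frac6{\pi^2}\cdot\frac12\int_0^1(r(1-r))^{-2/3}dr=\frac3\pi\,\mathrm B\big(\tfrac13,\tfrac13\big).\qquad∎$$
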